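# Resilient Averaging on Directed Networks Can Be Nearly as Costly as Retrieving Every Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under locally bounded Byzantine faults, a network can compute its average by letting every node retrieve every initial value. We show that, for deterministic algorithms on directed networks, this method is optimal in the worst case up to a logarithmic factor, even if almost no accuracy is required. For every $f\ge1$ and $0<\varepsilon<1/2$ we construct bounded-degree, robust digraphs on $N$ nodes with the following property. Against $f$-local adversaries with at most $\varepsilon N$ nodes, retrieval finds the average of binary values within $\varepsilon$, using $N$ bits per edge. Yet every deterministic polynomial-time algorithm with error at most $1/2-\varepsilon$ sends $\Omega(N/\log N)$ bits over some edge, even if the topology is known. For algorithms that match the accuracy of retrieval, we prove two further polynomial lower bounds. One holds for randomized algorithms. The other holds for deterministic algorithms on networks whose tolerance for broadcast exceeds $f$ by any prescribed factor, provided $f$ is large enough.

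## I. Introduction

Averaging is a basic primitive of multi-agent systems largely because it is cheap. Partial sums can be merged on their way through the network, so $O(\log N)$ bits per edge suffice to average $N$ bits.

With Byzantine agents, two main families of algorithms are available. MSR algorithms discard extreme values and exchange one number per step, but they only guarantee a result in the range of the regular initial values [2], [3]. Retrieval algorithms reconstruct all initial values at every node and then average them [1], [4]. They are accurate, but their traffic grows linearly with $N$. Detection-based methods such as [9] avoid retrieval under additional assumptions on the attack and on local neighborhoods.

Safi and Dibaji [1] carry out retrieval on digraphs under the $f$-local model. Their algorithm, SABA, runs the Certified Propagation Algorithm (CPA) [5], [6] from all sources at once. Strong robustness is sufficient for its success [1], [7], and the exact condition is the one in [8], called $f$-resilience in [1]. On such networks one value can be broadcast with one bit per edge. It is natural to expect that the average, or at least a rough estimate of it, can also be obtained without moving every value.

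We show that this is false in general. The following bounds are for fixed parameters and polynomially many steps.

1. On some $f$-resilient digraphs of bounded degree, a deterministic algorithm needs $\Omega(N/\log N)$ bits on some edge to improve by any fixed $\varepsilon$ on the constant guess $1/2$ (Theorem 1). Against $(f-1)$-local adversaries, the same networks reach the accuracy of retrieval with $O(\log N)$ bits per edge.
2. On networks of the same family, randomized algorithms need $\Omega(\sqrt N/\log N)$ bits to match the accuracy of retrieval. They need $\Omega(N/\log N)$ bits to average a designated set of regular sensors exactly (Theorem 2).
3. For $2\le\rho\le f$, there are bounded-degree digraphs on which CPA tolerates $\lfloor(\rho f-1)/2\rfloor$ local faults, while matching retrieval deterministically against only $f$ local faults needs $\Omega(N^{1/(4\rho)}/\log N)$ bits (Theorem 3).

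The closest earlier work concerns crash failures in undirected networks. Chen, Yu, Zhao and Gibbons [10] proved that fault tolerance can raise the cost of summation exponentially under a tight time limit. Zhao, Yu and Chen [11] showed that the cost falls to polylogarithmic when more time is allowed. Our bounds persist for every polynomial running time. Kuhn and Oshman [12] proved lower bounds for fault-free aggregation in digraphs of unknown topology, whereas here the topology is known.

The two-party case of our communication problem is essentially the cycle-promise problem of [10], [11], which [11] relates to the Sperner capacity of a directed cycle [13], [14]. That case can only confuse averages that differ by at most $1/3$. To confuse an average near $0$ with one near $1$, we build a network in which Byzantine relays create a chain of such promises among many parties, and we prove a gap version of the Sperner bound. Its proof is a rank argument in the spirit of [13]–[16]. The cut-and-paste and discrepancy methods are standard [17]. Theorem 3 adapts the AND–OR example that separates sensitivity from degree [18].

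Section II gives the model. Section III proves Theorems 1 and 2. Section IV analyzes the topology of the networks and proves Theorem 3. Section V gives a small example, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Graph Theory

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a digraph on $N$ nodes. The in-neighbors and out-neighbors of $v$ are $\mathcal N_v^-$ and $\mathcal N_v^+$.

**Definition 1** ([2], [7]). A set $\mathcal S\subseteq\mathcal V$ is *$r$-reachable* if one of its nodes has at least $r$ in-neighbors outside $\mathcal S$. The digraph is

- *$r$-robust* if at least one of any two disjoint nonempty sets is $r$-reachable;
- *strongly $r$-robust with respect to $\mathcal S$* if every nonempty subset of $\mathcal V\setminus\mathcal S$ is $r$-reachable;
- *strongly $r$-connected* if it stays strongly connected after deleting fewer than $r$ nodes.

### B. Adversarial Model

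The nodes are divided into an adversarial set $\mathcal A$ and a nonempty regular set $\mathcal R$. Adversarial nodes know the initial values, all past messages and all random bits drawn so far. They may send arbitrary messages, and different ones to different neighbors. The set $\mathcal A$ is *$f$-local* if $|\mathcal N_v^-\cap\mathcal A|\le f$ for every $v\in\mathcal R$.

In CPA, the out-neighbors of a source accept the value it sends them. Any other node accepts a value once $f+1$ in-neighbors have sent it. Each node forwards its accepted value once. If the source is regular and $\mathcal A$ is $f$-local, no regular node accepts a false value, because the first to do so would need $f+1$ adversarial in-neighbors.

**Definition 2.** A digraph is *$f$-resilient* if, for every $f$-local $\mathcal A$ and every regular source, CPA makes all regular nodes accept the value of the source.

An equivalent graph condition is given in [8].

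### C. Algorithms and Their Cost

Each node $v$ holds $x_v\in\{0,1\}$. Lower bounds for binary values also apply to larger sets of values.

Time is synchronous. In each step, a node sends a finite, possibly empty, bit string on each outgoing edge. The string depends on its initial value and on the messages it received in earlier steps. After $T$ steps, each node outputs an estimate. For an asymptotic algorithm, $T$ is any step at which the required accuracy is guaranteed. Programs may depend on the whole graph, and memory and computation are unlimited.

The *history* of an edge is the sequence of the $T$ strings sent on it.

**Definition 3.** The *load* $\Lambda$ of a deterministic algorithm is the maximum, over all edges, of $\log_2$ of the number of histories that the edge has in permitted executions in which both of its ends are regular.

Suppose that regular nodes send at most $B$ bits per edge in total, and at most $\beta$ bits per edge in each step. A history is a list of at most $B$ pairs (step, bit). It is also a list of $T$ strings of length at most $\beta$. Hence

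$$
\Lambda\le B\log_2(2T+1),\qquad \Lambda\le(\beta+1)T. \tag{1}
$$

The logarithm accounts for information conveyed by timing.

### D. Problem Statement

Let $\sigma=\sum_{v\in\mathcal R}x_v$. As in [1], the target is $x_a=\sigma/|\mathcal R|$. The *error* of an output $y$ is $|y-x_a|$. Since $0\le\sigma\le|\mathcal R|$,

$$
\frac{\sigma}{N}\le x_a\le\frac{\sigma+|\mathcal A|}{N}. \tag{2}
$$

The output $1/2$ has error at most $1/2$ and needs no communication. The method of [1] gives the other extreme.

**Proposition 1.** On every $f$-resilient digraph, retrieval gives each regular node error at most $|\mathcal A|/N$ against every $f$-local $\mathcal A$, with $B=N$ and $T=N^2$.

*Proof.* Run CPA for the sources one after another, allowing $N$ steps for each. This is enough for a regular source: with silent adversaries some new node accepts in every step until all have accepted, and adversarial messages cannot delay acceptance. Each node adds the accepted bits, counts missing ones as $0$, and divides by $N$. The result lies in the interval (2). ∎

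We call error at most $|\mathcal A|/N$ *retrieval accuracy*. The problem is to determine what accuracy is possible with substantially less communication. Our lower bounds concern the output of a single regular node, so they do not rely on any agreement requirement.

## III. The Cost of Resilient Averaging

**Theorem 1.** Fix $f\ge1$, $r\ge4f$ and $0<\varepsilon<1/2$. For infinitely many $N$ there is an $N$-node digraph with a node $o$ such that:

1. The digraph is $f$-resilient, $r$-robust and strongly $4f$-connected. Its in-degrees and out-degrees are less than $3r$, and its diameter is $O(\log N)$.
2. Suppose a deterministic algorithm has error at most $1/2-\varepsilon$ at $o$, for all initial values and all $f$-local $\mathcal A$ with $o\notin\mathcal A$ and $|\mathcal A|\le\varepsilon N$. Then its load satisfies
$$\Lambda\ge c\,\varepsilon^6N/r^3,$$
where $c>0$ is an absolute constant.

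By (1), such an algorithm sends $\Omega(N/\log N)$ bits on some edge if $T$ is polynomial. With messages of $O(\log N)$ bits, it takes $\Omega(N/\log N)$ steps. In the same setting, Proposition 1 gives error at most $\varepsilon$ with $N$ bits per edge.

Part 2 is proved in this section and part 1 in Section IV-A.

### A. The Networks

A *cell* is a set of $r$ nodes with all edges between them, in both directions. A *full link* from a cell $C$ to a cell $C'$ consists of all $r^2$ edges from $C$ to $C'$.

A *port* is a set of $2f$ nodes in a cell. It is divided into *half $0$* and *half $1$*, of $f$ nodes each. A *narrow link* consists of all edges from a port to another cell.

For $m,n\ge2$ and $g\ge1$, the network $\mathcal D(m,n,g)$ has a root cell $O$, leaf cells $L_{i,j}$ for $1\le i\le n$ and $1\le j\le m$, and the following parts.

1. **Stations.** Station $i$ consists of a *group* and a *trunk*.
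   - The group is a directed path of $g$ cells joined by full links.
   - The trunk consists of cells $S_{i,1},\dots,S_{i,m-1}$. The last cell of the group has a full link to $S_{i,1}$.
   - Each $S_{i,j}$ has two disjoint ports. Its *side port* has a narrow link to $L_{i,j}$. Its *forward port* has a narrow link to $S_{i,j+1}$, or to $L_{i,m}$ if $j=m-1$.
2. **Gathering tree.** For each $j$, *collector $j$* is a balanced binary tree of cells with leaves $L_{1,j},\dots,L_{n,j}$. Another balanced binary tree has the roots of the $m$ collectors as its leaves and $O$ as its root. All these links are full and point toward $O$.
3. **Feedback tree.** This is a balanced binary tree of full links pointing away from $O$. Its other inner cells are new. Its $2mn$ leaves are the first cells of the groups, the trunk cells and the cells $L_{i,j}$.

Every inner cell of these trees has exactly two children. Counting cells gives

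$$
rgn\le N\le rn(g+5m). \tag{3}
$$

The cells outside the stations and collectors form the *core*. A station receives messages only from the core. A collector receives messages only from the core and the stations. The core receives messages only through the $mr^2$ edges leaving the roots of the collectors. The histories of these edges form the *transcript*. Let $o$ be any node of $O$.

### B. The Attacks

In all executions below, the nodes of a group share one initial value, and all nodes outside the groups hold $0$.

Fix a station and omit its index. Its *feed* is the sequence of messages that it receives from the core. For $z\in\{0,1\}$, let $E_z$ be the run of the station on this feed in which the group holds $z$ and every node follows the algorithm. The adversary can simulate both runs step by step.

A narrow link is *split* if half $0$ of its port sends on it as in $E_0$ and half $1$ sends on it as in $E_1$. The messages on a split link depend on the feed alone.

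For $x\in\{0,1\}$ and $1\le s\le t\le m$, *scenario $(x,s,t)$* is defined as follows.

- The group holds $x$.
- For each $j<s$, half $1-x$ of the side port of $S_j$ is adversarial.
- If $t<m$, half $1-x$ of the forward port of $S_t$ is adversarial.
- Adversarial nodes send as in $E_x$ inside their own cell, and as in $E_{1-x}$ on their narrow link.

Each cell contains at most $f$ adversarial nodes. A cell that receives a link from adversarial nodes receives only one such link and contains no adversarial node itself. Hence any choice of scenarios for the $n$ stations gives an $f$-local set, and

$$
|\mathcal A|\le f(m-1)n. \tag{4}
$$

Let $\Sigma=\{0,1,\dots,m\}$. The *code* of scenario $(x,s,t)$ is the sequence $\lambda\in\Sigma^m$ given by

$$
\lambda_j=\begin{cases}
s & \text{if } j<s,\\
j & \text{if } s\le j\le t \text{ and } x=0,\\
0 & \text{if } s\le j\le t \text{ and } x=1,\\
t & \text{if } j>t.
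\end{cases}
$$

Thus $x=1$ exactly when the letter $0$ occurs in the code.

**Lemma 1.** The messages that a station sends to its leaf $L_j$ in any step are determined by $\lambda_j$ and the feed in earlier steps.

*Proof.* By induction on the steps, the regular nodes of the group and of the trunk cells with index at most $t$ behave as in $E_x$. There are four cases.

- If $\lambda_j=j$, then $L_j$ receives the messages of $E_0$.
- If $\lambda_j=0$, then $L_j$ receives the messages of $E_1$.
- If $\lambda_j>j$, then $j<s$, and the link into $L_j$ is split.
- If $1\le\lambda_j<j$, then $t=\lambda_j$, and the forward link of $S_t$ is split. The later trunk cells are regular, hold $0$, and receive only this link and the feed from outside. So the messages reaching $L_j$ depend only on $t$ and the feed. ∎

For $1\le j<m$, the *$j$-moves* are the three ordered pairs

$$
(j,\,j+1),\qquad (j+1,\,0),\qquad (0,\,j).
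$$

**Lemma 2.** Let $\lambda\in\Sigma^m$. Suppose that, for every $j<m$, either $\lambda_{j+1}=\lambda_j$ or $(\lambda_j,\lambda_{j+1})$ is a $j$-move. Then $\lambda$ is the code of a unique scenario.

*Proof.* Call position $j$ *early* if $\lambda_j>j$, *open* if $\lambda_j\in\{0,j\}$, and *late* otherwise. The permitted transitions are:

| $\lambda_j$ | $\lambda_{j+1}$ |
|---|---|
| greater than $j+1$ (early) | unchanged (early) |
| $j+1$ (early) | $j+1$ or $0$ (open) |
| $j$ (open) | $j+1$ (open) or $j$ (late) |
| $0$ (open) | $0$ (open) or $j$ (late) |
| late | unchanged (late) |

Position $1$ is not late and position $m$ is not early. So the open positions form a nonempty interval $[s,t]$. By the table, all letters before it equal $s$ and all letters after it equal $t$. Inside it, either $\lambda_j=j$ throughout or $\lambda_j=0$ throughout. ∎

For words $a,b\in\Sigma^n$, write $a\to_j b$ if, in every coordinate $i$, either $a_i=b_i$ or $(a_i,b_i)$ is a $j$-move. Let $w_j(a,b)$ be the number of coordinates with the move $(j+1,0)$.

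A tuple $(a^1,\dots,a^m)$ is *admissible* if $a^j\to_j a^{j+1}$ for all $j<m$. By Lemma 2, it defines an execution in which station $i$ has the code $(a^1_i,\dots,a^m_i)$.

Let $X$ be the number of groups holding $1$ in this execution. The zeros of a code form an interval, which either starts at position $1$ or is entered by a move $(j+1,0)$. Therefore

$$
X=|\{i:a^1_i=0\}|+\sum_{j=1}^{m-1}w_j(a^j,a^{j+1}). \tag{5}
$$

All group nodes are regular, so $\sigma=rgX$ and $|\mathcal R|\ge rgn$. With (3), this gives

$$
\frac Xn\cdot\frac{g}{g+5m}\le x_a\le\frac Xn. \tag{6}
$$

**Lemma 3.** Fix a deterministic algorithm. In these executions, the output of $o$ is a function of the transcript. Moreover, let $(a^1,\dots,a^m)$ be admissible. Suppose that, for each $j$, some admissible tuple with $j$-th word $a^j$ has transcript $\tau$. Then $(a^1,\dots,a^m)$ has transcript $\tau$.

*Proof.* The core is regular, holds $0$, and receives only the transcript. So the transcript determines its outputs, and the transcript before a step determines its messages in that step.

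Collector $j$ is also regular and holds $0$. By Lemma 1, the messages leaving it in a step are therefore a function of $a^j$ and the earlier transcript. If the earlier transcript agrees with $\tau$, the hypothesis shows that these messages agree with $\tau$ as well. The claim follows by induction on the steps. ∎

### C. A Gap Version of the Sperner Bound

Let $n=(m+1)k$, and let $\mathcal B\subseteq\Sigma^n$ be the set of words containing each letter exactly $k$ times.

If $a,b\in\mathcal B$ and $a\to_j b$, then the three $j$-moves occur equally often, since all letter counts are preserved. In particular, $w_j(a,b)=0$ only if $a=b$. Call $(a,b)$ a *heavy $j$-pair* if $a\to_j b$ and

$$
w_j(a,b)>(1-1/m)k.
$$

Put $\theta=(3k+1)^2e^{-k/(2m^2)}$.

**Lemma 4.** If $\mathcal C\subseteq\mathcal B$ contains no heavy $j$-pair, then $|\mathcal C|\le\theta|\mathcal B|$.

*Proof.* Partition $\mathcal B$ according to the positions and values of the letters other than $0$, $j$ and $j+1$. Rename these three letters $0,1,2$, respectively, so that the moves are $(0,1)$, $(1,2)$ and $(2,0)$.

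Each part is a copy of the set of ternary words of length $3k$ containing each letter $k$ times. Its size is the largest of at most $(3k+1)^2$ trinomial coefficients, so it is at least $3^{3k}/(3k+1)^2$. Let $\mathcal C'$ be the intersection of $\mathcal C$ with one part. It suffices to prove that $|\mathcal C'|\le3^{3k}e^{-k/(2m^2)}$.

Consider the matrices

$$
M=\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix},\qquad
P=\begin{pmatrix}0&0&0\\0&0&0\\1&0&0\end{pmatrix},
$$

which have ranks $2$ and $1$. For an indeterminate $z$, expand

$$
(M+zP)^{\otimes 3k}=\sum_{\ell=0}^{3k}z^\ell K_\ell .
$$

The matrix $K_\ell$ is a sum of $\binom{3k}{\ell}$ tensor products, each of rank $2^{3k-\ell}$. Put $q=\lfloor(1-1/m)k\rfloor$ and $K=\sum_{\ell\le q}K_\ell$.

Let $a,b\in\mathcal C'$. The $(a,b)$ entry of $(M+zP)^{\otimes3k}$ is zero unless $a\to_jb$. If $a\to_j b$, the entry is $(z-1)^{w}$, where $w=w_j(a,b)$.

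Since the pair is not heavy, $w\le q$. So $K(a,b)$ is the sum of all coefficients of this entry, that is, its value at $z=1$. This value is $1$ if $a=b$ and $0$ otherwise.

Thus $K$ restricted to $\mathcal C'\times\mathcal C'$ is the identity matrix, and

$$
|\mathcal C'|\le\operatorname{rank}K\le\sum_{\ell\le q}\binom{3k}{\ell}2^{3k-\ell}
=3^{3k}\Pr\big[\mathrm{Bin}(3k,\tfrac13)\le q\big].
$$

By the Chernoff bound, the probability is at most $e^{-k/(2m^2)}$. ∎

**Lemma 5.** If $\mathcal C\subseteq\mathcal B$ and $|\mathcal C|>(m-1)\theta|\mathcal B|$, then some admissible tuple in $\mathcal C^m$ has $X>(m-1)k$.

*Proof.* Put $\mathcal C_m=\mathcal C$. For $j=m-1,\dots,1$, let $\mathcal C_j$ consist of the words $a\in\mathcal C_{j+1}$ that form a heavy $j$-pair $(a,b)$ with some $b\in\mathcal C_{j+1}$.

The set $\mathcal C_{j+1}\setminus\mathcal C_j$ contains no heavy $j$-pair, so it has at most $\theta|\mathcal B|$ elements by Lemma 4. Hence $\mathcal C_1$ is nonempty.

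Choose $a^1\in\mathcal C_1$. Then choose successively $a^{j+1}\in\mathcal C_{j+1}$ such that $(a^j,a^{j+1})$ is a heavy $j$-pair. The resulting tuple is admissible, and (5) gives

$$
X>k+(m-1)(1-1/m)k>(m-1)k. \qquad ∎
$$

### D. Deterministic Algorithms

*Proof of Theorem 1, part 2.* Take $\mathcal D(m,n,g)$ with

$$
m=\lceil3/\varepsilon\rceil,\qquad g=5m^2,\qquad n=(m+1)k,
$$

where $k$ is large. By (3) and (4), every admissible tuple has $|\mathcal A|\le N/(20m)\le\varepsilon N$.

For $a\in\mathcal B$, the tuple $(a,\dots,a)$ is admissible and has $X=k$. By (6), its average satisfies $x_a\le1/(m+1)<\varepsilon$. So $o$ outputs less than $1/2$.

Let $\mathcal C_\tau$ be the set of $a\in\mathcal B$ for which $(a,\dots,a)$ has transcript $\tau$. Suppose that $|\mathcal C_\tau|>(m-1)\theta|\mathcal B|$. Lemma 5 and (6) give an admissible tuple in $\mathcal C_\tau^m$ with

$$
x_a>\frac{m-1}{m+1}\cdot\frac{m}{m+1}\ge1-\frac3{m+1}>1-\varepsilon .
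$$

By Lemma 3, this tuple also has transcript $\tau$. So $o$ again outputs less than $1/2$, and its error exceeds $1/2-\varepsilon$. This is a contradiction.

Consequently, at least $1/((m-1)\theta)$ different transcripts occur. A transcript consists of the histories of $mr^2$ edges between regular nodes, so

$$
\Lambda\ge\frac{1}{mr^2}\left(\frac{k}{2m^2}-\log_2\!\big(m(3k+1)^2\big)\right).
$$

Finally, $N\le5rm(m+1)^2k$ by (3), and $m\le4/\varepsilon$. This gives $\Lambda\ge c\varepsilon^6N/r^3$ for all large $k$. ∎

The proof shows that it is already this costly to distinguish $x_a<\varepsilon$ from $x_a>1-\varepsilon$. The bound therefore also applies to finding the winner of a vote in which the winner is promised more than a $1-\varepsilon$ share.

### E. Randomized Algorithms

Theorem 1 needs determinism. If $\mathcal A$ is fixed in advance, $o$ can broadcast $O(\varepsilon^{-2})$ random labels and retrieve only those values. Its error is then at most $|\mathcal A|/N+\varepsilon$ with probability at least $2/3$. High accuracy, however, remains expensive.

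**Theorem 2.** Fix $f\ge1$ and $r\ge4f$. Consider algorithms with shared randomness that run for $T$ steps and send at most $B$ bits per edge. Require success at $o$ with probability at least $2/3$, for all initial values and all $f$-local attacks in which $o$ is regular.

1. On $\mathcal D(2,n,n+1)$, retrieval accuracy requires $B\log_2(2T+1)=\Omega(\sqrt N)$.
2. On $\mathcal D(2,n,1)$, regard the group nodes as sensors and all other nodes as relays. Computing the exact average of the sensors whenever all of them are regular requires $B\log_2(2T+1)=\Omega(N)$.

*Proof.* In both parts, a successful output $y$ determines $X$. This is immediate in part 2. In part 1, (2) and (4) give

$$
|Ny-rgX|\le2|\mathcal A|\le2fn<rg/2 .
$$

There are $6^n$ admissible pairs $(a,b)$. By averaging, we may fix the random bits so that the resulting deterministic algorithm finds $(-1)^X$ on at least two thirds of them. Let

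$$
H=\begin{pmatrix}-1&-1&0\\0&1&1\\-1&0&1\end{pmatrix},
$$

with rows and columns indexed by $0,1,2$. Then $H^{\otimes n}(a,b)$ equals $(-1)^X$ if $(a,b)$ is admissible and $0$ otherwise. Also $HH^{\mathsf T}=3I-uu^{\mathsf T}$ with $u=(1,1,-1)^{\mathsf T}$, so $H$ has operator norm $\sqrt3$.

By Lemma 3, the pairs with transcript $\tau$ are exactly the admissible pairs in some product set $U_\tau\times W_\tau$. The guess for $(-1)^X$ is constant on these pairs. Hence

$$
\frac{6^n}{3}\le\sum_\tau\left|\mathbf 1_{U_\tau}^{\mathsf T}H^{\otimes n}\mathbf 1_{W_\tau}\right|\le(\text{number of transcripts})\cdot3^{n/2}\,3^n .
$$

So the $2r^2$ transcript edges have at least $\frac13(2/\sqrt3)^n$ joint histories. By (1), $B\log_2(2T+1)=\Omega(n)$. By (3), $N=\Theta(n^2)$ in part 1 and $N=\Theta(n)$ in part 2. ∎

These networks are $f$-resilient by Proposition 2 below, so retrieval solves both tasks with $B=N$.

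## IV. Topology Analysis

### A. Resilience, Robustness and Connectivity

Call a family of cells of $\mathcal D(m,n,g)$ *spreading* if it is closed under following full links and if, with each trunk cell, it contains the head of at least one of that cell's two narrow links.

**Lemma 6.** A nonempty spreading family contains every cell.

*Proof.* From the feedback tree, full links lead to a group, a trunk cell or a cell $L_{i,j}$. From a group, they lead to its trunk. From a trunk cell, the family continues to some $L_{i,j}$, directly or through later trunk cells. From the gathering tree, full links lead to $O$. So the family contains $O$, and every cell is reachable from $O$ by full links. ∎

**Proposition 2.** For $r\ge4f$, the network $\mathcal D(m,n,g)$ is $f$-resilient, $r$-robust and strongly $4f$-connected. Its in-degrees and out-degrees are less than $3r$, and its diameter is $O(g+m+\log N)$.

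*Proof.* Each cell has at most two incoming and two outgoing links, which gives the degree bound. The paths in Lemma 6 give the diameter bound.

*Resilience.* Let $\mathcal A$ be $f$-local. A cell with more than $f$ adversarial nodes can have no regular node. Every link has at least $2f\ge f+1$ senders, so the entirely adversarial cells form a spreading family. Since $\mathcal R\neq\emptyset$, this family is empty. Hence every cell has at most $f$ adversarial nodes.

Run CPA from a regular source, and consider the cells in which all regular nodes accept. The cell of the source is one of them. A full link has at least $r-f\ge f+1$ regular senders. In a trunk cell, one of the two ports has at most $\lfloor f/2\rfloor\le f-1$ adversarial nodes, and hence at least $f+1$ regular ones. So this family is spreading, and Lemma 6 applies.

*Robustness.* Let $\mathcal S$ be nonempty and not $r$-reachable. If $\mathcal S$ meets a cell, it also meets every cell with a full link to that cell. Hence $\mathcal S$ meets $O$. It must then contain at least $r+1$ of the $2r$ nodes in the two cells with links to $O$. Two disjoint sets cannot both do so.

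*Connectivity.* After fewer than $4f$ nodes are deleted, every cell keeps a node and every trunk cell keeps a port node. The cells reachable from any remaining node therefore form a nonempty spreading family. ∎

This proves part 1 of Theorem 1.

For large $N$, these networks are not strongly $(2f+1)$-robust in the global sense used as a sufficient condition in [1]. Applied to the complement of two nodes, that condition gives them a common out-neighbor. It therefore forces $N\le\Delta^2+1$ when all degrees are at most $\Delta$. Retrieval nevertheless succeeds on our networks, because they satisfy the exact condition of [8].

The cost on these networks jumps when the local bound reaches $f$.

**Proposition 3.** On $\mathcal D(m,n,g)$, all regular nodes can attain retrieval accuracy against $(f-1)$-local adversaries, deterministically, with $O(\log N)$ bits per edge in $O(g+m+\log N)$ steps.

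*Proof.* As in Proposition 2, every cell has at most $f-1$ adversarial nodes. Every link has at least $2f$ senders. So if each sender reports a number, the $f$-th smallest report lies between two regular reports. Missing reports are counted as $0$.

Take a shortest-path tree of cells directed toward $O$, and process it from the leaves. Each node adds the bits announced in its own cell and the $f$-th smallest report from each child link. It then reports the total to the parent cell, if it has edges to that cell.

Let $U$ be the set of nodes in the subtree of a cell, and let $\sigma_U$ be the sum of their regular values. By induction, every regular total in that cell lies in $[\sigma_U,\sigma_U+|\mathcal A\cap U|]$.

Pass the totals of $O$ to all cells along a shortest-path tree of full links, using the same selection rule. After division by $N$, each result lies in the interval (2). ∎

### B. Networks with Spare Redundancy

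Proposition 3 suggests designing the network to tolerate more faults than will occur. We now show that no constant factor of spare tolerance guarantees polylogarithmic cost for deterministic algorithms with retrieval accuracy.

Suppose a digraph is strongly $r$-robust with respect to $\{v\}\cup\mathcal N_v^+$ for every $v$. Then it is $\lfloor(r-1)/2\rfloor$-resilient [7]. Indeed, if the set of regular nodes that never accept were nonempty, one of them would have $r$ in-neighbors outside that set, and would accept.

**Theorem 3.** Fix integers $2\le\rho\le f$, and put $r=\rho f$. For infinitely many $N$ there is an $N$-node digraph with degrees $O(r^2)$ and a node $o$ such that:

1. The digraph is strongly $r$-robust with respect to $\{v\}\cup\mathcal N_v^+$ for every node $v$.
2. Every deterministic algorithm with retrieval accuracy at $o$, against all $f$-local $\mathcal A$ with $o\notin\mathcal A$, has load $\Omega(N^{1/(4\rho)})$. This holds even if only the histories of attack-free executions are counted.

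*Proof.* **Construction.** Let $d>f$ be prime. A *point* is a tuple $p=(p_1,\dots,p_\rho)$ with each block $p_u\in\mathbb F_d^2$. There are $Q=d^{2\rho}$ points.

A *line* is a set of $d$ points obtained by fixing all blocks but one, and letting that block run over an affine line of $\mathbb F_d^2$ with slope in $\{1,\dots,f\}$. Each point lies on $r$ lines, so there are $\ell=rQ/d$ lines.

All cells have size $r$, and all paths and trees below use full links.

- Each point has a *group*, which is a path of $g=4rQ+1$ cells, and a *gate* cell.
- Each line has a *lane*, which is a path of $2d$ cells. Number the points of the line from $1$ to $d$. The last cell of the group of point $i$ has a full link to cell $i$ of the lane. One node of cell $d+i$ has edges to all nodes of that point's gate.
- Each lane has a *mailbox*, which is a path of $2dr$ cells, one for each node of the lane. Each lane node has edges to all nodes of its own mailbox cell.
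- A binary tree leads from the gates and the last cells of the mailboxes to a root cell $O$, which contains $o$.
- A full link leads from $O$ to a new cell $O'$. A binary feedback tree leads from $O'$ to the first cells of all groups and mailboxes.

The degrees are $O(r^2)$, and $N=\Theta(Q^2)=\Theta(d^{4\rho})$.

**Part 1.** Start with $\{v\}\cup\mathcal N_v^+$ active, and repeatedly activate any node with $r$ active in-neighbors. It suffices to show that all nodes become active. Indeed, in any set disjoint from the starting set, the first node to be activated has $r$ in-neighbors outside that set.

Activation of whole cells passes along full links. The starting set contains the cell of $v$, and also a mailbox cell if $v$ lies in a lane. An active group cell activates the second halves of the $r$ lanes through its point, and these activate its gate. So $O$ becomes active in every case. From $O$, all groups and mailboxes become active, and then all remaining cells.

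**Part 2.** For $x\in\{0,1\}^Q$, let $F_x$ be the attack-free execution in which the group of $p$ holds $x_p$ and all other nodes hold $0$. Its transcript now consists of the histories of:

- the link from cell $d$ to cell $d+1$ in each lane;
- the link leaving each mailbox;
- the link from $O$ to $O'$.

We claim that all $2^Q$ transcripts are distinct. They involve $(2\ell+1)r^2\le3r^3Q/d$ edges, so the claim gives $\Lambda\ge d/(3r^3)$, as required.

Suppose that $F_x$ and $F_{x'}$ have the same transcript, with $x\ne x'$. For a point $a$, put

$$
U_a=\{p: p_u\ne a_u\text{ for all }u\}.
$$

The incidence matrix of these sets is $(J-I)^{\otimes\rho}$, where $J$ is the all-ones matrix of order $d^2$. This matrix is invertible. Hence, for some $U=U_a$,

$$
\sum_{p\in U}(x'_p-x_p)\ne0. \tag{7}
$$

Call a line *mixed* if it meets both $U$ and its complement. Every point $p$ lies on at most $f$ mixed lines:

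- If $p\in U$, a mixed line through $p$ varying block $u$ must pass through both $p_u$ and $a_u$ in that block. There is at most one such line for each $u$, and $\rho\le f$.
- If $p_u=a_u$ for some $u$, only the $f$ lines through $p$ that vary block $u$ can meet $U$.

Let $\mathcal A$ consist of the lanes of the mixed lines. A gate node has at most $f$ adversarial in-neighbors, a mailbox node has at most one, and other regular nodes have none. So $\mathcal A$ is $f$-local, and $|\mathcal A|\le2dr\ell=2r^2Q$.

Give the group of $p$ the value $x'_p$ if $p\in U$, and $x_p$ otherwise. Let the adversarial nodes replay their messages from $F_x$.

Assign to $F_{x'}$ the groups of the points in $U$, together with the lanes and mailboxes of the lines contained in $U$. Assign all other nodes to $F_x$. An edge that joins differently assigned nodes and has a regular head is of one of three kinds:

- it leaves an inner cell of the feedback tree;
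- it goes from the second half of a lane to a gate;
- it leaves a mailbox.

The inner cells of the feedback tree are driven only by the link from $O$ to $O'$. The second half of a lane is driven only by its middle link. So in all three cases the history of the edge is determined by the transcript, and it is the same in $F_x$ and $F_{x'}$.

By induction on the steps, every regular node therefore behaves as in its assigned execution. In particular, $o$ outputs its value from $F_x$, which is exactly $y=rg\sum_p x_p/N$. By (7),

$$
|Ny-\sigma|\ge rg>2|\mathcal A|.
$$

Retrieval accuracy and (2) require $|Ny-\sigma|\le2|\mathcal A|$. This contradiction proves the claim. ∎

## V. Illustrative Example

The mechanism of Theorem 1 is visible with $m=3$ collectors and four stations. Each row below gives the value $x$ of a group and its code, which has one letter for each collector.

| Station | First execution: $x$ | Code | Second execution: $x$ | Code |
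|---|---|---|---|---|
| 1 | 1 | $(0,0,0)$ | 1 | $(0,1,1)$ |
| 2 | 0 | $(1,1,1)$ | 0 | $(1,2,3)$ |
| 3 | 0 | $(2,2,2)$ | 1 | $(2,0,2)$ |
| 4 | 0 | $(3,3,3)$ | 1 | $(3,3,0)$ |

One quarter of the groups hold $1$ in the first execution, and three quarters do in the second. In both, every value reaches at least one collector intact, so retrieval succeeds. In both, each collector sees every letter exactly once, so counts of received values and detected conflicts cannot separate the executions.

The collectors do not know which values the others have also received. Lemmas 3–5 show that, with many stations, every deterministic exchange with $2^{o(n)}$ possible transcripts suffers from an ambiguity of this kind, however interactive it is.

## VI. Conclusion

On $f$-resilient digraphs, retrieving every value is optimal in the worst case, up to a logarithmic factor, among deterministic polynomial-time algorithms that improve by a constant on the trivial estimate. Bounded degree, small diameter, arbitrarily high constant robustness and full knowledge of the topology do not change this. At retrieval accuracy, randomization alone still leaves a polynomial worst-case cost. So does a constant factor of spare tolerance alone, when $f$ is large enough.

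These are worst-case results for directed networks under locally bounded faults. They do not cover undirected networks, globally strongly robust networks, or a constant total number of adversaries. The exponents in Theorem 2, part 1, and in Theorem 3 are not claimed to be optimal.

## References

[1] M. Safi and S. M. Dibaji, "Resilient distributed averaging," arXiv:2107.12450, 2021. Conference version with H. Ishii, *Proc. American Control Conference*, 2019.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Selected Areas in Communications*, vol. 31, no. 4, 2013.

[3] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," *Proc. ACM PODC*, 2012.

[4] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation via linear iterative strategies in the presence of malicious agents," *IEEE Trans. Automatic Control*, vol. 56, no. 7, 2011.

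[5] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," *Proc. ACM PODC*, 2004.

[6] A. Pelc and D. Peleg, "Broadcasting with locally bounded Byzantine faults," *Information Processing Letters*, vol. 93, no. 3, 2005.

[7] H. Zhang and S. Sundaram, "Robustness of information diffusion algorithms to locally bounded adversaries," *Proc. American Control Conference*, 2012.

[8] L. Tseng, N. Vaidya, and V. Bhandari, "Broadcast using certified propagation algorithm in presence of Byzantine faults," *Information Processing Letters*, vol. 115, no. 4, 2015.

[9] L. Yuan and H. Ishii, "Resilient average consensus with adversaries via distributed detection and recovery," arXiv:2405.18752, 2024.

[10] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *Proc. ACM PODC*, 2012.

[11] Y. Zhao, H. Yu, and B. Chen, "Near-optimal communication-time tradeoff in fault-tolerant computation of aggregate functions," *Proc. ACM PODC*, 2014.

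[12] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," *Proc. DISC*, 2011.

[13] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, "The Sperner capacity of linear and nonlinear codes for the cyclic triangle," *J. Algebraic Combinatorics*, vol. 2, 1993.

[14] A. Blokhuis, "On the Sperner capacity of the cyclic triangle," *J. Algebraic Combinatorics*, vol. 2, 1993.

[15] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, vol. 1, 1981.

[16] E. Croot, V. F. Lev, and P. P. Pach, "Progression-free sets in $\mathbb Z_4^n$ are exponentially small," *Annals of Mathematics*, vol. 185, 2017.

[17] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[18] F. R. K. Chung, Z. Füredi, R. L. Graham, and P. Seymour, "On induced subgraphs of the cube," *J. Combinatorial Theory, Series A*, vol. 49, 1988.
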